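\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dep}{\operatorname{dep}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\CPwL}{\mathrm{CPwL}}
\newcommand{\ReLU}{\mathrm{ReLU}}
\newcommand{\Inv}{\mathcal{I}}
\newcommand{\Diff}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}

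\title{Invertible ReLU realization of tensor-product refinement iterates\\
and optimal approximation of diffeomorphisms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks on \(\R^d\) composed of invertible one-neuron layers
\[
x\longmapsto x+u\,\ReLU(w\cdot x+c),\qquad 1+w\cdot u>0 .
\]
Such a network has no auxiliary channel and cannot discard information. We prove that for
\(d\ge2\) and \(s>1\), networks of depth \(L\) approximate \(C^s\) bi-Lipschitz embeddings of the
cube with uniform error of exact order \(L^{-2s/d}\). No ReLU network of fixed width achieves a
better order. For \(d=1\) the order is only \(L^{-\min\{s,2\}}\). We also show that, for \(d\ge2\),
invertible networks match any ReLU approximation of an individual embedding with polynomial overhead.

Both results rest on an exact realization theorem: in two or more variables, the \(n\)-th
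non-overlapping tensor-product refinement of a piecewise linear deformation is an invertible
network of depth \(O(n)\). In one variable it requires depth \(2^n\).
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background and motivation}

Many efficiency results for deep ReLU networks \cite{DHP} come from the ability of a narrow network
to produce exponentially many copies of a pattern. Refinement is the model case. Daubechies et
al.~\cite{refinable} realized the iterates \(V^ng\) of a scalar binary refinement operator exactly,
with fixed width and depth \(O(n)\). Gantumur \cite{source} did so for tensor-product refinement in
the plane, and Gantumur and Bolorkhuu \cite{atlas} for all expansive lattice dilations. In these
constructions the residual orbit, the selectors and the cascade state occupy separate channels.
Spare channels are also used in the bit-extraction constructions that give the optimal rate
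\(L^{-2s/d}\) for \(C^s\) functions at depth \(L\) \cite{Y,YZ,Siegel}.

This paper asks how much of that theory survives when there is no spare channel. A \emph{layer} on
\(\R^d\) is a map
\begin{equation}\label{eq:layer}
E(x)=x+u\,\ReLU(w\cdot x+c),\qquad u,w\in\R^d,\quad c\in\R,\quad 1+w\cdot u>0 .
\end{equation}
An \emph{invertible network} of depth \(L\) is a composition of \(L\) layers and one affine
bijection. We denote the set of these maps by \(\Inv_L(d)\).

The model appears in the literature in three forms. The layers \eqref{eq:layer} are the planar
flows of Rezende and Mohamed \cite{RM} with ReLU activation. Up to a constant factor in depth,
their compositions are the networks of width exactly \(d\) with nonsingular weight matrices and
leaky ReLU activations of adjustable positive slope. They are also the flow maps of the equation
\(\dot x=u(t)\,\ReLU(w(t)\cdot x+c(t))\) with piecewise constant controls, studied by Ruiz-Balet
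and Zuazua \cite{RZ}. Density theorems are known for this and related models
\cite{Teshima,LLS,Duan}. The quantitative results known to us, such as \cite{RZ,JZZ}, bound the
depth by a power of the inverse error, measured in mean square, and do not identify the optimal
power.

In one variable, invertibility removes the advantage of depth: \(L\) monotone layers create at most
\(L\) breakpoints. In several variables the usual constructions are unavailable, because folding,
digit extraction and gating all lose information. We show that the advantage of depth nevertheless
returns as soon as \(d\ge2\). The step from one variable to two, taken in \cite{source}, is thus a
threshold for invertible networks.

\subsection{Main theorems}

Let \(Q=[0,1]^d\). We use the maximum norm \(|\cdot|\) on \(\R^d\), also for Lipschitz constants.
For \(s=r+\alpha\) with \(r\) an integer and \(0<\alpha\le1\), the \(C^s\) norm is the largest of
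the uniform norms of the partial derivatives of order at most \(r\) and the \(\alpha\)-H\"older
seminorms of those of order \(r\). For \(s>1\) and \(K>1\), put
\[
\Diff^s_K:=\bigl\{F:Q\to\R^d:\ \|F\|_{C^s}\le K,\ \ |F(x)-F(y)|\ge K^{-1}|x-y|\text{ on }Q\bigr\}.
\]

\begin{theorem}[Optimal rate]\label{thm:main}
Let \(s>1\) and \(K>1\). For \(L\ge1\), with constants depending only on \(d,s,K\),
\[
\sup_{F\in\Diff^s_K}\ \inf_{\Phi\in\Inv_L(d)}\|F-\Phi\|_{L^\infty(Q)}\asymp
\begin{cases}
L^{-2s/d},& d\ge2,\\
L^{-\min\{s,2\}},& d=1.
\end{cases}
\]
For \(d\ge2\), the network giving the upper bound can be chosen to satisfy
\(\|F^{-1}-\Phi^{-1}\|_{L^\infty(F(Q))}\le CL^{-2s/d}\) as well.
\end{theorem}

The lower bound \(cL^{-2s/d}\) holds for ReLU networks of every fixed width, so for \(d\ge2\)
invertibility costs only a constant factor. In the language of control, the worst-case number of
switches needed to reach an orientation-preserving \(F\in\Diff^s_K\) with uniform accuracy
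\(\varepsilon\) is of exact order \(\varepsilon^{-d/(2s)}\).

The second theorem compares the two kinds of networks on each individual map. As in
\cite{refinable}, \(\Upsilon_{W,L}(\ReLU;d,d)\) is the class of maps \(\R^d\to\R^d\) given by
ordinary ReLU networks of width \(W\) and depth \(L\).

\begin{theorem}[Comparison with unrestricted networks]\label{thm:compare}
Let \(d\ge2\). Suppose that \(F\in\Diff^s_K\) with \(s>1\), or that \(F=\id+f\) on \(Q\) with
\(\Lip f\le\theta<1\). Let \(b,n\ge1\), and suppose that \(F\) is within \(2^{-n}\) on \(Q\) of a
network in \(\Upsilon_{W,L}(\ReLU;d,d)\) whose parameters are bounded by \(2^b\). Then there is
\(\Phi\in\Inv_{L'}(d)\) with
\[
\|F-\Phi\|_{L^\infty(Q)}\le C2^{-n},\qquad L'\le C(W+L+b+n)^\gamma .
\]
The constants \(C,\gamma\) depend only on \(d\) and on \(s,K\) or \(\theta\).
\end{theorem}

The proof also gives the rate \(\exp(-L^c)\) for real-analytic embeddings. The source of both
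theorems is the following exact statement. We write \(\CPwL\) for continuous and piecewise linear
with finitely many pieces.

\begin{theorem}[Exact invertible realization]\label{thm:exact}
Let \(D\subset\{0,1\}^d\) have at least two elements, and let
\[
(Vf)(x)=\frac12\sum_{q\in D}f(2x-q).
\]
Let \(g:\R^d\to\R^d\) be a nonzero \(\CPwL\) map with \(\supp g\subset(0,1)^d\) and \(\Lip g<1\).
Let \(L_n\) be the least depth of an invertible network equal to \(\id+V^ng\) on \(Q\), where
\(n\ge1\). If \(d\ge2\), then \(n\le L_n\le Cn\), with \(C\) depending only on \(d\) and \(g\).
If \(d=1\), then \(L_n\ge2^n\).
\end{theorem}

Some restriction on the mask is needed here. For a tensor-product B-spline mask covered by
\cite{source}, exact invertible realization requires depth at least \(c2^n/n\)
(Proposition~\ref{prop:obstruction}).

\subsection{Proof idea and scope}

The proof has four stages. First, dyadic digits are moved from one coordinate into the high-order
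digits of another, where they remain until the move is undone. This lets one layer act on \(2^n\)
cells at once, but gives no control of the seams between the cells. Second, an invertible fold
produces one particular array of \(2^n\) local maps that is exactly the identity on the seams. A
commutator with this array removes the seam error of the first stage, and gives
Theorem~\ref{thm:exact}. Third, a small Lipschitz deformation is approximated by a product, over
all scales, of such arrays with seeds from a finite list. This gives Theorem~\ref{thm:compare}.
Fourth, each cell is moved to a position that encodes its local spline coefficients, is deformed
there by a map independent of the target, and is moved back. This gives Theorem~\ref{thm:main}
with no logarithmic loss.

Several ingredients have earlier sources. Computing, acting and uncomputing is Bennett's method
\cite{Bennett}, and the use of an occupied register is in the spirit of \cite{catalytic}. The digit
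transfer is a baker's map, as in \cite{Moore}. For refinement, digits are stored in an additional
memory coordinate in \cite{memory,atlas}. Our fold is an invertible form of the tent map used in
\cite{Telgarsky}; see also the reflection folding of \cite{folding}. Localization by commutators is
classical for homeomorphism groups \cite{Anderson} and is used to bound word lengths in \cite{CF}.
Bit extraction comes from \cite{BMM}, and the factorization into near-identity maps from
\cite{BEL}. The use of atoms supported away from the seams follows \cite{refinable,source}.

We count layers and place no bound on their real parameters, which depend discontinuously on the
target. All errors are uniform errors of maps. They control push-forward measures in every
Wasserstein distance, but we do not claim convergence of Jacobians or densities.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} introduces atoms and two elementary models of computation.
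Section~\ref{sec:transport} constructs the digit transfer, the fold and the selector.
Section~\ref{sec:exact} proves Theorem~\ref{thm:exact} and the obstruction for overlapping masks.
Section~\ref{sec:general} proves Theorems~\ref{thm:compare} and~\ref{thm:main}, and
Section~\ref{sec:conclusions} lists the questions that remain.

\section{Preliminaries and notation}\label{sec:prelim}

This section sets up a notion of depth for homeomorphisms and shows that the seeds we need are
invertible networks. Composition is written as juxtaposition, and
\(\Box_\varrho:=[-\varrho,\varrho]^d\). The support of a homeomorphism is the closure of the set of
points it moves. From now on, ``network'' means invertible network unless stated otherwise.

\subsection{Network classes and local depth}

\begin{remark}\label{rem:closure}
We use the following elementary facts.
\begin{enumerate}[label=(\roman*)]
\item The inverse of \eqref{eq:layer} is obtained by replacing \(u\) with \(-u/(1+w\cdot u)\), and
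an affine conjugate of a layer is a layer. Hence \(\Inv_L(d)\) is closed under inversion, and depths
add under composition.
\item If \(\varphi:\R\to\R\) is \(\CPwL\) with \(r\) breakpoints, the \emph{shear}
\(\Sigma_\varphi(x):=x+\varphi(x_1)e_2\) has depth at most \(r\). So does an increasing \(\CPwL\)
bijection with \(r\) breakpoints applied to one coordinate.
\item An affine map with positive determinant is a composition of \(O(d^2)\) layers. Indeed, a
translation is a layer, and a transvection or a positive coordinate scaling is a composition of two.
\item A network in fewer variables can be applied to some of the coordinates of any linear
coordinate system on \(\R^d\), with the same depth.
\end{enumerate}
\end{remark}

\begin{definition}[Local depth]
For a homeomorphism \(G\) of \(\R^d\), let \(\dep G\in[0,\infty]\) be the least \(L\) such that on
each compact set, \(G\) agrees with some member of \(\Inv_L(d)\).
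\end{definition}

Thus \(\dep(GG')\le\dep G+\dep G'\) and \(\dep G^{-1}=\dep G\), and \(\dep\) is invariant under
affine conjugation.

\begin{remark}\label{rem:cells}
Let \(G\) be a homeomorphism supported in finitely many disjoint closed cubes.
\begin{enumerate}[label=(\roman*)]
\item The map \(G\) preserves their union and fixes their boundaries. By connectedness it maps each
cube onto itself, so we may speak of its \emph{action} on each cube.
\item If a homeomorphism \(T\) restricts to a translation on each cube, then \(TGT^{-1}\) is
supported in the translated cubes and has the same actions there. The behavior of \(T\) elsewhere
is irrelevant.
\item Suppose that \(G=(\id+v)^{-1}(\id+v')\), where \(\Lip v,\Lip v'\le\ell<1\) and \(v'-v\) is
supported in the cubes. By (i), the action on a cube is determined by the restrictions of \(v,v'\)
to that cube, up to a common additive constant. Since \(G-\id=v'-v\circ G\), we have
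\(\Lip(G-\id)\le2\ell/(1-\ell)\). The same bound holds for a single action extended by the identity.
\end{enumerate}
\end{remark}

If \(h\) is supported in \(\Box_\varrho\) and the cubes \(p+\Box_\varrho\), \(p\in P\), are
disjoint, we write \(h[P]\) for the map that equals \(p+h(\cdot-p)\) on \(p+\Box_\varrho\) and is
the identity elsewhere.

\subsection{Invertible atoms}

\begin{definition}[Atom]
An \emph{atom} is a network supported in \(\Box_\varrho\) for some \(\varrho<\frac12\).
\end{definition}

\begin{lemma}[Maps along one direction]\label{lem:direction}
Write points of \(\R^d\) as \((x',y)\in\R^{d-1}\times\R\).
\begin{enumerate}[label=(\alph*)]
\item For every \(\CPwL\) function \(\psi\), the map \((x',y)\mapsto(x',y+\psi(x'))\) is a network.
\item Let \(\varphi:\R^d\to\R\) be continuous, and affine on each cell of a finite hyperplane
arrangement. Suppose that \(e\ne0\) is parallel to none of the hyperplanes and that
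\(1+\partial_e\varphi>0\) on each cell. Then \(\id+\varphi e\) is a network.
\end{enumerate}
\end{lemma}

\begin{proof}
We use induction on \(d\). For \(d=1\), the map in (a) is a translation. For \(d\ge2\), part (b) in
dimension \(d-1\) shows that \(\Psi(x',y)=(x'+\psi(x')e',y)\) is a network when
\(e'\in\R^{d-1}\) is short and generic. Choose a linear form \(\lambda\) with \(\lambda(e')=1\), and
let \(A(x',y)=(x',y+\lambda(x'))\). Then \(A^{-1}\Psi^{-1}A\Psi\) is the map in (a).

We now deduce (b) from (a) in the same dimension. Take coordinates in which \(e=e_d\), so that the
hyperplanes are graphs \(y=\ell_i(x')\), and put \(h=y+\varphi\). List the open cells as
\(C_1,\dots,C_M\), so that the set \(I_k\) of indices of graphs below \(C_k\) has nondecreasing
cardinality. For \(k<M\), define the \(\CPwL\) function
\[
\beta_k:=\max_{m\le k}\ \min_{i\notin I_m}\ell_i .
\]
A point of \(C_l\) satisfies \(y<\beta_k(x')\) exactly when \(I_l\subset I_m\) for some \(m\le k\),
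that is, when \(l\le k\). Hence, with \(\beta_0=-\infty\) and \(\beta_M=\infty\), the function
\(h(x',\cdot)\) has a slope \(s_k>0\), independent of \(x'\), between \(\beta_{k-1}(x')\) and
\(\beta_k(x')\).

Let \(h_1\) be the affine function equal to \(h\) on \(C_1\), and set
\[
h_{k+1}:=h_k+\Bigl(\frac{s_{k+1}}{s_k}-1\Bigr)\ReLU\bigl(h_k-h(x',\beta_k(x'))\bigr).
\]
Inductively, \(h_k\) equals \(h\) for \(y\le\beta_k\) and has slope \(s_k\) above, so \(h_M=h\).
The passage from \((x',h_k)\) to \((x',h_{k+1})\) is a layer conjugated by a map of type (a).
\end{proof}

\begin{proposition}[Contractive displacements]\label{prop:atoms}
If \(g:\R^d\to\R^d\) is compactly supported and \(\CPwL\), with \(\Lip g<1\), then \(\id+g\) is a
network.
\end{proposition}

\begin{proof}
Triangulate a cube containing \(\supp g\) so that \(g\) is affine on each simplex. Consider the
continuous maps that are affine on these simplices and vanish outside the open cube. Those with
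Lipschitz constant below \(1\) form an open convex set \(\mathcal U\) containing \(0\) and \(g\).
We can therefore pass from \(0\) to \(g\) within \(\mathcal U\) in finitely many steps, each of
which changes one nodal value.

Let \(g_1,g_2\in\mathcal U\) differ only at the node \(p\), whose hat function is \(\phi\). If
\(g_3\in\mathcal U\) also differs from them only at \(p\), then
\[
(\id+g_3)(\id+g_i)^{-1}=\id+\bigl(\phi\circ(\id+g_i)^{-1}\bigr)\,\bigl(g_3(p)-g_i(p)\bigr),
\qquad i=1,2.
\]
These maps have positive Jacobians, and the scalar factors do not depend on \(g_3\). For generic
\(g_3(p)\), both are networks by Lemma~\ref{lem:direction}(b). Hence so is
\((\id+g_2)(\id+g_1)^{-1}\).
\end{proof}

\subsection{One-register programs}

An \emph{instruction} of cost \(r\) is a map \(\R\to\R\) that is affine with positive slope on each
interval of a partition of \(\R\) into \(r\) intervals. It need not be continuous or injective. For
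\(A\subset\{0,\dots,2^\nu-1\}\), with \(\nu\ge1\), let \(\cost A\) be the least total cost of a
composition \(\pi\) of instructions such that, for integers \(0\le k<2^\nu\),
\[
k\in A\iff\pi(k)\ge0 .
\]
All circuits below are Boolean circuits of two-input NAND gates, and may have constants built in.

\begin{lemma}[Cost bounds]\label{lem:cost}
The following bounds hold, with \(C\) depending at most on \(d\).
\begin{enumerate}[label=(\roman*)]
\item If membership in \(A\) depends on only \(\rho\) binary digits, then
\(\cost A\le C(\nu+2^{\rho/2})\).
\item If membership is decided by a circuit of size \(S\), then \(\cost A\le C(\nu+S)^2\).
\item If the digits are split into groups of \(d\), and \(A\) is defined by a separate condition on
each group, then \(\cost A\le C\nu\).
\end{enumerate}
\end{lemma}

\begin{proof}
For integers \(c_i\ge0\), the map \(\sum k_i2^i\mapsto\sum c_ik_i\) costs \(O(\nu)\). Indeed,
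multiply by some \(M>\sum c_i\). Then, for \(i=\nu-1,\dots,0\), add \(c_i-2^iM\) if the current
value is at least \(2^iM\). We call this a \emph{pass}. In particular, a pass can extract and
permute digits.

(i) After a pass, the input is \(aR+b\), where \(R=2^{\lceil\rho/2\rceil}\) and \(0\le a,b<R\). Let
\(\sigma_{a,b}\in\{0,1\}\) be the required answer, and put
\(\theta_a=\sum_b\sigma_{a,b}2^{-b-1}\in[0,1)\). Two instructions of cost \(R\) perform
\[
aR+b\longmapsto b+\theta_a\longmapsto2^b\theta_a .
\]
Conditional subtraction of \(2^{R-1},\dots,2,1\) leaves the fractional part, which is at least
\(\frac12\) exactly when \(\sigma_{a,b}=1\). Finally subtract \(\frac12\).

(ii) Store the inputs and the gate values found so far as the digits of an integer \(z<2^\mu\). For
a gate with inputs \(z_i,z_j\), a pass forms \(z+2^\mu(z_i+z_j)\). An instruction of cost \(3\) then
replaces the leading value \(0,1,2\) by \(1,1,0\). At the end, extract the output digit and subtract
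\(\frac12\).

(iii) Make the groups consecutive by a pass, and process them from the top. One instruction of cost
\(2^d+1\) deletes the leading group if it is admissible, makes the value negative if it is not, and
leaves negative values unchanged.
\end{proof}

\subsection{Evaluation by circuits}

A circuit \emph{evaluates} a Lipschitz map on a cube \emph{to accuracy} \(\varepsilon\) if, at each
point of a dyadic grid of mesh at most \(\varepsilon\), it returns a binary fixed-point vector within
\(\varepsilon\) of the value. Other arguments are handled by rounding, which changes
\(\varepsilon\) by a constant factor. Fixed-point arithmetic has circuits of size polynomial in the
number of digits. In particular, an ordinary ReLU network as in Theorem~\ref{thm:compare} can be
evaluated on \(Q\) to accuracy \(2^{-n}\) in size polynomial in \(W+L+b+n\), because
\(O(n+L(b+\log W))\) digits suffice.

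\begin{lemma}[Inversion]\label{lem:invert}
Let \(\Omega\) be a cube of side at most \(K\), where \(K\ge1\), and let \(F:\Omega\to\R^d\) be
\(K\)-bi-Lipschitz. Given \(y\), one can find \(\hat x\in\Omega\) such that
\[
y\in F(\Omega)\quad\Longrightarrow\quad|\hat x-F^{-1}(y)|\le3K^3\,2^{-n},
\]
using \(O_{d,K}(n)\) arithmetic operations, comparisons and evaluations of \(F\) to accuracy
\(K2^{-n}\).
\end{lemma}

\begin{proof}
Let \(x_0\) be a corner of \(\Omega\). For \(j<n\), divide each side into \(2^{j+1}\) equal parts.
Among the boundedly many grid points within \(4K^32^{-j}\) of \(x_j\), let \(x_{j+1}\) minimize the
computed value of \(|F(x)-y|\). Suppose that \(y=F(x^*)\) and \(|x_j-x^*|\le3K^32^{-j}\). Some
candidate lies within \(K2^{-j-1}\) of \(x^*\), so
\[
|F(x_{j+1})-y|\le K^22^{-j-1}+2K2^{-n}\le3K^22^{-j-1}.
\]
Hence \(|x_{j+1}-x^*|\le3K^32^{-j-1}\). Take \(\hat x=x_n\).
\end{proof}

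\section{Exact transport without auxiliary channels}\label{sec:transport}

We now build invertible substitutes for the residual controller and the selectors of
\cite{source}. Throughout this section \(d\ge2\), \(n\ge1\) and \(0<\varrho<\frac12\). None of the
depth bounds depends on \(\varrho\).

\subsection{Digit transfer}

For \(0\le k<2^n\), let \(k^*\) be obtained by reversing the \(n\) binary digits of \(k\).

\begin{lemma}[Digit transfer]\label{lem:transfer}
Let \(I,I'\) be compact intervals, and let \(a>|I|\) and \(a'>|I'|\). There is a network in
\(\Inv_{4n}(2)\) that, for every \(0\le k<2^n\), translates \((ka+I)\times I'\) onto
\(I\times(k^*a'+I')\).
\end{lemma}

\begin{proof}
Write \(k=\sum k_i2^i\). Suppose that after \(m\) steps the \(k\)-th rectangle has been translated
to
\[
\Bigl(a\sum_{i<n-m}k_i2^i+I\Bigr)\times\Bigl(a'\sum_{i<m}k_{n-1-i}2^i+I'\Bigr).
\]
A vertical strip separates the rectangles with \(k_{n-1-m}=1\) from the others. A shear with two
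breakpoints raises them by \(a'2^m\) and fixes the others. The two families are now separated by a
horizontal strip, so a second such shear moves the first family left by \(a2^{n-1-m}\). This is the
required position after \(m+1\) steps.
\end{proof}

Put \(\Lambda_n:=\{0,\dots,2^n-1\}^d\), and for \(k=(k_1,\dots,k_d)\in\Lambda_n\) define
\[
\kappa(k):=k_1+2^nk_2^*+\dots+2^{(d-1)n}k_d^* .
\]
The binary digits of \(\kappa(k)\) are those of \(k\), in a fixed order.

\begin{corollary}[Unfolding]\label{cor:unfold}
There is a network of depth \(4(d-1)n\) that translates \(k+\Box_\varrho\) onto
\(\kappa(k)e_1+\Box_\varrho\) for every \(k\in\Lambda_n\).
\end{corollary}

\begin{proof}
For \(i=2,\dots,d\), apply Lemma~\ref{lem:transfer} to the coordinates \((x_i,x_1)\), with
\(I=[-\varrho,\varrho]\), \(a=1\), \(a'=2^{(i-1)n}\) and \(I'=[-\varrho,a'-1+\varrho]\).
\end{proof}

\subsection{An invertible fold}

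Digit transfer stretches the seams over long distances. The next construction keeps its seam close
to a fixed line, and therefore gives an identity that holds on the seam too.

\begin{lemma}[Odd reflection]\label{lem:fold}
Let \(\varphi\) be \(\CPwL\) with compact support in \((-\infty,0)\), and let
\(\tilde\varphi(x)=\varphi(x)-\varphi(-x)\). Then
\(\dep\Sigma_{\tilde\varphi}\le\dep\Sigma_\varphi+6\).
\end{lemma}

\begin{proof}
Write \((x,y)\) for the first two coordinates. Let \(\Gamma=E_3E_2E_1\), where
\begin{align*}
E_1(x,y)&=(x,\ y+\ReLU(x)),\\
E_2(x,y)&=(x-2\,\ReLU(y-1),\ y),\\
E_3(x,y)&=(x,y)+\ReLU(x+y-1)\,(-2,2).
\end{align*}
These are layers with \(w\cdot u=0\). Let \(|y|\le1\). If \(x\le0\), all three fix \((x,y)\). If
\(x\ge0\) and \(x+y\ge1\), the successive images are
\[
(x,\ x+y),\qquad(2-x-2y,\ x+y),\qquad(-x,\ x+2-y).
\]
If \(x\ge0\) and \(x+y<1\), the first coordinate of \(\Gamma(x,y)\) is
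\(x-2\,\ReLU(2x+y-1)\ge-x\). Consequently, for \(|y|\le1\),
\begin{equation}\label{eq:fold}
\Gamma(x,y)=(x,y)\quad(x\le0),\qquad\Gamma(x,y)=(-x,\ x+2-y)\quad(x\ge2),
\end{equation}
and the first coordinate of \(\Gamma(x,y)\) is at least \(-2\) when \(0\le x\le2\).

Fix a compact set \(X\). After rescaling the two axes, we may assume that \(\varphi=0\) on
\([-2,\infty)\) and that \(|y|+\sup|\varphi|\le1\) on \(X\). Then
\(\Sigma_\varphi\Gamma=\Gamma\Sigma_{\tilde\varphi}\) on \(X\). For \(x\le0\) and for \(x\ge2\) this
follows from \eqref{eq:fold}, and for \(0\le x\le2\) both sides equal \(\Gamma(x,y)\). It remains to
replace \(\Sigma_\varphi\) in \(\Gamma^{-1}\Sigma_\varphi\Gamma\) by a network that agrees with it on
\(\Gamma(X)\).
\end{proof}

\begin{corollary}[Periodic shears]\label{cor:periodic}
Let \(\varphi_0\) be odd, \(\CPwL\) and supported in \([-4,4]\), and let \(M>8\). Then
\(\varphi_n:=\sum_{0\le k<2^n}\varphi_0(\cdot-kM)\) satisfies
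\(\dep\Sigma_{\varphi_n}\le\dep\Sigma_{\varphi_0}+6n\).
\end{corollary}

\begin{proof}
For \(j\ge0\), the point \(c=(2^j-\frac12)M\) lies to the right of \(\supp\varphi_j\), and
\(\varphi_{j+1}(x)=\varphi_j(x)-\varphi_j(2c-x)\). Apply Lemma~\ref{lem:fold} with the origin moved
to \(c\).
\end{proof}

\subsection{Column selectors}

A one-register program can be run reversibly in the first coordinate, with its history kept in the
second.

\begin{lemma}[Column lift]\label{lem:lift}
Let \(A\subset\{0,\dots,2^\nu-1\}\), \(\lambda\in\R\) and \(H>0\). There is a network of depth at
most \(C(\nu+\cost A)\), with \(C\) absolute, that translates each column
\(\{|x_1-k|\le\varrho,\ |x_2|\le H\}\), \(0\le k<2^\nu\), by \(\lambda\one_A(k)e_2\).
\end{lemma}

\begin{proof}
Consider first one instruction \(p\) of cost \(r\), a finite set \(Z\subset\R\), and a height
\(H'>0\). Group the points of \(Z\) by the pieces of \(p\), and enclose the groups in the interiors
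of disjoint compact intervals \(I_1,I_2,\dots\). Choose an increasing \(\CPwL\) bijection \(\psi\),
with at most \(r\) breakpoints, whose slope on \(I_i\) is that of the corresponding piece. On
\(I_i\), the affine formula of that piece is then \(\psi+c_i\) for a constant \(c_i\).

Apply \(\psi\) to \(x_1\). Next, use a shear to add \(3H'i\) to \(x_2\) where \(x_1\in\psi(I_i)\).
Finally, use a shear to add \(c_i\) to \(x_1\) where \(|x_2-3H'i|\le H'\). This network has depth at
most \(5r\). For \(z\in Z\), small \(|\xi|\) and \(|y|\le H'\), it acts by
\[
(z+\xi,\ y)\longmapsto(p(z)+s_z\xi,\ y+h_z),
\]
with constants \(s_z>0\) and \(h_z\).

Compose these networks along an optimal program \(\pi\) for \(A\), starting from
\(H'=H+|\lambda|\) and enlarging the height at each step. We obtain a network \(R\) of depth at most
\(5\cost A\), and \(\delta\in(0,1)\), such that
\[
R(k+\xi,y)=(\pi(k)+s_k\xi,\ y+h_k),\qquad|\xi|\le\delta,\quad|y|\le H+|\lambda|,
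\]
with new constants \(s_k,h_k\). Let \(\varphi\) have two breakpoints, equal \(\lambda\) near
\([0,\infty)\), and vanish near the negative values of \(\pi(k)\). After decreasing \(\delta\), the
network \(R^{-1}\Sigma_\varphi R\) performs the required translations on the thin columns
\(|x_1-k|\le\delta\), \(|x_2|\le H\).

To treat the full columns, conjugate by a network that sends \((k+\xi,y)\) to \((k+\delta\xi,y)\)
for \(|\xi|\le\varrho\) and \(|y|\le H+|\lambda|\). Such a network of depth \(8\nu\) is obtained by
applying Lemma~\ref{lem:transfer}, multiplying \(x_1\) by \(\delta\), and undoing the transfer.
\end{proof}

\begin{lemma}[Discarding rows]\label{lem:discard}
Let \(G_0,G_1\) be homeomorphisms with compact supports in \(\{|x_2|\le\varrho\}\) and
\(\{|x_2|\ge1-\varrho\}\), respectively. Then \(\dep G_0\le\dep(G_0G_1)+8\).
\end{lemma}

\begin{proof}
A shear \(T\) with four breakpoints fixes the first region and translates the second by
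\(\lambda e_1\). Then \(TG_0G_1T^{-1}=G_0(TG_1T^{-1})\), which equals \(G_0\) on any given compact
set once \(\lambda\) is large.
\end{proof}

\begin{proposition}[Selection]\label{prop:select}
Let \(U\) be a homeomorphism supported in finitely many of the cubes
\[
\kappa(k)e_1+ae_2+\Box_\varrho,\qquad k\in\Lambda_n,\quad a\in\Z.
\]
Let \(A_0,\dots,A_{\mu-1}\subset\Lambda_n\), with \(\mu\ge1\), and put
\(a(k)=\sum_i2^i\one_{A_i}(k)\). Let \(G\) act on each \(k+\Box_\varrho\) as \(U\) acts on
\(\kappa(k)e_1+a(k)e_2+\Box_\varrho\), and be the identity elsewhere. Then, with \(C=C(d)\),
\[
\dep G\le\dep U+C\sum_{i<\mu}\bigl(n+\cost\kappa(A_i)\bigr).
\]
\end{proposition}

\begin{proof}
Compose \(\mu\) column lifts with \(\lambda=-2^i\) and large \(H\). The result translates the cubes
in column \(\kappa(k)\) by \(-a(k)e_2\). Conjugating \(U\) by it places the selected actions in the
row \(a=0\), by Remark~\ref{rem:cells}(ii). Remove the other rows by Lemma~\ref{lem:discard}, and
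conjugate by the inverse of the network in Corollary~\ref{cor:unfold}.
\end{proof}

\section{Exact realization of refinement iterates}\label{sec:exact}

The constructions of Section~\ref{sec:transport} rearrange copies of an atom that are already
present. In this section we create the copies.

\subsection{A row of copies}

\begin{proposition}[Replication]\label{prop:row}
Let \(d\ge2\), and let \(h\) be an atom. Then
\(\dep h[\{ke_1:0\le k<2^n\}]\le C_hn\) for \(n\ge1\).
\end{proposition}

\begin{proof}
We work with \(P=\{kMe_1:0\le k<2^n\}\), where \(M>12\) is large and depends only on \(h\). This
suffices: a digit transfer with \(a=M\), \(a'=1\), followed by the inverse of one with \(a=a'=1\),
changes the spacing from \(M\) to \(1\).

\medskip\noindent\emph{Step 1: An array that fixes the seams.}
Let \(\varphi_0\) be the odd function equal to \(t\) on \([0,2]\), to \(4-t\) on \([2,4]\), and to
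zero for \(t\ge4\). Define \(\varphi_n\) as in Corollary~\ref{cor:periodic}. Let
\(\zeta:\R^{d-1}\to[0,1]\) be \(\CPwL\), equal to \(1\) on \([-2,2]^{d-1}\), and supported in
\([-4,4]^{d-1}\). The map \(Z(x)=x+\zeta(x_2,\dots,x_d)e_1\) is a network by
Lemma~\ref{lem:direction}(a). Put
\[
\Theta_j:=\Sigma_{\varphi_j}^{-1}Z^{-1}\Sigma_{\varphi_j}Z,\qquad j\ge0,
\]
so that \(\dep\Theta_n\le Cn\).

During the evaluation of \(\Theta_n(x)\), the first coordinate stays within \(1\) of \(x_1\). If
\(|x_1-kM|>5\) for all \(0\le k<2^n\), both shears therefore act trivially, and
\(\Theta_n(x)=x\). If \(|x_i|>6\) for some \(i\ge2\), then \(Z\) and \(Z^{-1}\) act trivially
because \(|\varphi_n|\le2\), and again \(\Theta_n(x)=x\). On \(kMe_1+\Box_6\), only the \(k\)-th
term of \(\varphi_n\) is encountered. Since \(Z\) commutes with translations along \(e_1\), we
conclude that
\[
\supp\Theta_0\subset\Box_6,\qquad\Theta_n=\Theta_0[P].
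\]
For \(x\in\Box_{1/2}\), the four factors of \(\Theta_0\) send \((x_1,x_2)\) successively to
\[
(x_1+1,\ x_2),\quad(x_1+1,\ x_2+x_1+1),\quad(x_1,\ x_2+x_1+1),\quad(x_1,\ x_2+1).
\]
Thus \(\Theta_0\) is translation by \(e_2\) on \(\Box_{1/2}\).

\medskip\noindent\emph{Step 2: Parallel execution away from the seams.}
Since \(h\) is the identity near infinity, its affine factor has positive determinant. By
Remark~\ref{rem:closure}(iii), we may write \(h=E_r\cdots E_1\) with layers \(E_i\). Let \(Y\) be a
bounded set containing \(\Box_6\) and all the sets \(E_i\cdots E_1(\Box_6)\).

Because \(d\ge2\), there is a vector \(v_i\ne0\) orthogonal to the inner weight of \(E_i\), and
\(E_i\) commutes with translations along \(v_i\). If \(v_i\) is parallel to \(e_1\), put
\(\hat E_i=E_i\). Otherwise, apply Lemma~\ref{lem:transfer} in a basis beginning with \(e_1,v_i\).
For large \(M\), it gives a network \(T_i\) of depth \(4n\) that translates \(kMe_1+Y\) onto
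\(k^*Mv_i+Y\). Put \(\hat E_i=T_i^{-1}E_iT_i\). In both cases
\(\hat E_i(p+x)=p+E_i(x)\) whenever \(p\in P\) and \(x,E_i(x)\in Y\). Hence
\(\Psi:=\hat E_r\cdots\hat E_1\) has depth at most \(r(8n+1)\), and
\begin{equation}\label{eq:parallel}
\Psi(p+x)=p+h(x),\qquad p\in P,\quad x\in\Box_6 .
\end{equation}

\medskip\noindent\emph{Step 3: Removal of the seam error.}
The conjugate \(\Psi\Theta_n\Psi^{-1}\) depends only on the restriction of \(\Psi\) to
\(\supp\Theta_n\). By \eqref{eq:parallel}, it equals \((h\Theta_0h^{-1})[P]\). By Step~1,
\(\Theta_0h^{-1}\Theta_0^{-1}\) is the copy of \(h^{-1}\) centered at \(e_2\). Therefore, on all of
\(\R^d\),
\[
\Psi\Theta_n\Psi^{-1}\Theta_n^{-1}=h[P]\;h^{-1}[P+e_2].
\]
The left side has local depth \(O(n)\), and Lemma~\ref{lem:discard} removes the second factor on
the right.
\end{proof}

\subsection{The atom theorem}

\begin{theorem}[Selected copies of an atom]\label{thm:atom}
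Let \(d\ge2\), let \(h\) be an atom, and let \(A\subset\Lambda_n\), \(n\ge1\). Then
\[
\dep h[A]\le C_hn+C\cost\kappa(A).
\]
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:select} with \(a(k)=\one_A(k)\) and
\(U=h[\{\kappa(k)e_1+e_2:k\in\Lambda_n\}]\). Proposition~\ref{prop:row}, with \(dn\) in place of
\(n\), bounds \(\dep U\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
We have
\[
V^ng=2^{-n}\sum_{k\in A_n}g(2^n\cdot-k),\qquad A_n=\Bigl\{\sum_{i<n}2^iq_i:q_i\in D\Bigr\}.
\]
Hence \(\id+V^ng\) is affinely conjugate to \(h[A_n]\), where \(h\) is \(\id+g\) recentered at the
origin. The map \(h\) is an atom by Proposition~\ref{prop:atoms}, and \(\cost\kappa(A_n)\le Cn\) by
Lemma~\ref{lem:cost}(iii). Theorem~\ref{thm:atom} gives the upper bound.

A network of depth \(L\) is affine on each of at most \(2^L\) convex activation regions. Fix \(x_0\)
with \(g(x_0)\ne0\). The displacement \(V^ng\) has the same nonzero value at all the points
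\(2^{-n}(k+x_0)\), \(k\in A_n\), and it vanishes somewhere on the segment between any two of them.
These points therefore lie in distinct regions, and \(2^{L_n}\ge|D|^n\ge2^n\).

If \(d=1\), each of the \(2^n\) cells contains a breakpoint, while each layer adds at most one.
\end{proof}

\subsection{An obstruction for overlapping masks}

Let \(\mathcal T_j\) be the Kuhn triangulation of mesh \(2^{-j}\), cut out by the hyperplanes
\(x_i\in2^{-j}\Z\) and \(x_i-x_l\in2^{-j}\Z\). On each simplex, the partial derivatives of an affine
function are its difference quotients along edges parallel to the axes.

\begin{proposition}[Jacobian obstruction]\label{prop:obstruction}
Let \(g\) be the hat function of \(\mathcal T_0\) at \((1,1)\in\R^2\), and let
\[
(Vf)(x,y)=\frac18\sum_{j,k}\binom3j\binom2kf(2x-j,\,2y-k),\qquad F_n=\id+\tfrac14(V^ng)\,e_1 .
\]
Then \(\Lip(F_n-\id)\le\frac12\), but for large \(n\), every network equal to \(F_n\) on \(Q\) has
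depth at least \(c2^n/n\).
\end{proposition}

\begin{proof}
Let \(N=2^n\). The function \(V^ng\) is affine on the triangles of \(\mathcal T_n\), with value
\(\alpha_j\beta_k\) at \((j+1,k+1)/N\), where
\[
\sum_j\alpha_jz^j=N^{-2}(1+\dots+z^{N-1})^3,\qquad\sum_k\beta_kz^k=N^{-1}(1+\dots+z^{N-1})^2 .
\]
Both sequences lie in \([0,1]\) and have consecutive differences at most \(1/N\) in modulus. This
gives the Lipschitz bound. Moreover, \(\beta_{N-1}=1\), and
\(\alpha_j-\alpha_{j-1}=(j+1)/N^2\) for \(0\le j<N\). On the triangles in \(Q\) with an edge on
\(y=1\), the Jacobian of \(F_n\) therefore takes all the values \(p/(4N)\) with \(p\) an integer in
\((4N,5N]\).

The values with \(p\) prime are multiplicatively independent, and by the prime number theorem there
are at least \(cN/n\) of them. The Jacobians of a network of depth \(L\) lie in the multiplicative
group generated by the \(L\) numbers \(1+w\cdot u\) and one determinant. This group has rank at most
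\(L+1\).
\end{proof}

The obstruction concerns exactness only. The iterates \(V^ng\) have ordinary realizations of fixed
width, depth \(O(n)\) and bounded parameters \cite{atlas}. By Theorem~\ref{thm:compare}, invertible
networks therefore approximate \(F_n\) within \(2^{-m}\) at depth polynomial in \(n+m\).

\section{General deformations}\label{sec:general}

We now pass from copies of one atom to arbitrary maps. We first treat small Lipschitz
displacements, then reduce general maps to these, and finally exploit smoothness. Except in the last
part of the proof of Theorem~\ref{thm:main}, we assume \(d\ge2\). Fix a power of two
\(\eta\le1/(60d)\).

\subsection{Multiscale decomposition into finitely many atoms}

\begin{proposition}[Small Lipschitz displacements]\label{prop:grid}
Let \(f:\R^d\to\R^d\) be supported in \(Q\), with \(\Lip f\le\eta\), and let \(n\ge1\). Suppose that
a circuit of size \(S\) evaluates \(f\) on \(Q\) to accuracy \(\eta2^{-n}\). Then there is a
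homeomorphism \(G\), supported within distance \(2^{-n}\) of \(\supp f\), such that
\[
\|G-(\id+f)\|_\infty\le2^{-n},\qquad\dep G\le C(d)\min\{n(n+S)^2,\ 2^{nd/2}\}.
\]
\end{proposition}

\begin{proof}
For \(0\le j\le n\), define \(v_j\) at the nodes of \(\mathcal T_j\) in \(Q\) by rounding the output
of the circuit toward zero, componentwise, to a multiple of \(2\eta2^{-j}\). Put \(v_j=0\) at the
other nodes, and interpolate on \(\mathcal T_j\). At every node \(|v_j-f|\le3\eta2^{-j}\), and
\(v_j\) vanishes at each node where \(f\) does. In particular \(v_0=0\), and \(G:=\id+v_n\) has the
stated error and support.

Fix \(j\ge1\). The triangulation \(\mathcal T_j\) refines \(\mathcal T_{j-1}\), and each new node is
the midpoint of an old edge. So at the nodes of \(\mathcal T_j\), both \(v_{j-1}\) and \(v_j\) lie in
\(2\eta2^{-j}\Z^d\) and are within \(7\eta2^{-j}\) of \(f\). Pass from \(v_{j-1}\) to \(v_j\) in
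\(3^d\) steps, changing at each step the values at the nodes \(2^{-j}k\) with \(k\) in one residue
class modulo \(3\). Every intermediate interpolant has partial derivatives bounded by \(15\eta\), and
hence Lipschitz constant at most \(15d\eta\le\frac14\).

Let \(v,v'\) be consecutive interpolants, and put \(E=(\id+v)^{-1}(\id+v')\). The map \(G\) is the
product of all these factors, in order. Each \(E\) is supported in the disjoint cubes
\(p+\Box_{2^{-j}}\), where \(p\) runs over the nodes of the class in \((0,1)^d\). On such a cube, the
nodal values of \(2^j(v-v(p))\) and \(2^j(v'-v(p))\) lie in \(2\eta\Z^d\) and are bounded by
\(15\eta\). By Remark~\ref{rem:cells}(iii), they determine the action of \(E\).

After rescaling the cube to \(\Box_{1/3}\), that action therefore belongs to a finite list depending
only on \(d\). Each member of the list is \(\CPwL\), with displacement of Lipschitz constant at most
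\(\frac23\), so it is an atom by Proposition~\ref{prop:atoms}. It follows that \(E\) is affinely
conjugate to a product of boundedly many maps \(h[A]\), with \(h\) in the list and
\(A\subset\Lambda_j\).

Membership in \(A\) is decided by boundedly many calls of the circuit and \(O(n+S)\) further gates.
Lemma~\ref{lem:cost} and Theorem~\ref{thm:atom} give
\(\dep E\le C\min\{(n+S)^2,2^{jd/2}\}\). Summing over the classes and over \(j\) completes the
proof.
\end{proof}

\subsection{Factorization and the comparison theorem}

\begin{lemma}[Near-identity factors]\label{lem:factor}
Let \(F\) belong to one of the two classes in Theorem~\ref{thm:compare}, and let \(\delta>0\). Then
\begin{equation}\label{eq:factor}
F=(\id+f_M)\cdots(\id+f_1)F_0\qquad\text{on }Q,
\end{equation}
where \(M\) depends only on \(\delta\) and the class, and the following hold.
\begin{enumerate}[label=(\roman*)]
\item The map \(F_0\) is affine and \(K'\)-bi-Lipschitz. Each \(f_i\) is supported in a cube of side
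\(K'\), and \(\|f_i\|_\infty+\Lip f_i\le\delta\). Here \(K'\) depends only on the class.
\item If \(F\in\Diff^s_K\), then \(\|f_i\|_{C^s}\le K'\).
\item If a circuit of size \(S\) evaluates \(F\) to accuracy \(O(2^{-n})\), then circuits of size
polynomial in \(n+S\) evaluate the \(f_i\) to accuracy \(O(2^{-n})\).
\end{enumerate}
\end{lemma}

\begin{proof}
Move the origin to the center of \(Q\), and let \(\Omega=(1+\tau)Q\), with \(\tau\) a small dyadic
number. We first construct uniformly bi-Lipschitz maps \(F_t:\Omega\to\R^d\), \(0\le t\le1\), such
that \(F_0\) is affine, \(F_1=F\) on \(Q\), and for some \(\sigma>0\),
\begin{equation}\label{eq:path}
\|F_t-F_{t'}\|_\infty+\Lip(F_t-F_{t'})\le C|t-t'|^\sigma .
\end{equation}

If \(F=\id+f\), extend \(f\) by clamping each coordinate to \(Q\), and take
\(F_t=\id+f(0)+t(f-f(0))\).

If \(F\in\Diff^s_K\), put \(\sigma=\min\{1,s-1\}\), and extend \(F\) across the faces of \(Q\) by
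higher-order reflection \cite{Hestenes}. The extension has bounded \(C^s\) norm, and each of its
values is a fixed linear combination of boundedly many values on \(Q\). On \(\Omega\), the map
\((1+\tau)F(\cdot/(1+\tau))\) has lower Lipschitz bound \(1/K\), and its derivative differs from
\(DF\) by \(O(\tau^\sigma)\). For small \(\tau\), the extension thus has lower Lipschitz bound
\(1/(2K)\). Following \cite{BEL}, take
\[
F_t(x)=F(0)+t^{-1}\bigl(F(tx)-F(0)\bigr),\qquad F_0(x)=F(0)+DF(0)x .
\]
These maps inherit the bi-Lipschitz bounds. Since \(DF_t(x)=DF(tx)\), they are bounded in \(C^s\)
and satisfy \eqref{eq:path}.

Fix a sufficiently smooth piecewise polynomial cutoff \(\chi\), equal to \(1\) on \(Q\) and
supported in the interior of \(\Omega\). With \(t=(i-1)/M\) and \(t'=i/M\), define
\[
f_i:=\bigl(\chi\,(F_{t'}-F_t)\bigr)\circ F_t^{-1}\quad\text{on }F_t(\Omega),
\qquad f_i:=0\quad\text{elsewhere}.
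\]
Then \((\id+f_i)F_t=F_{t'}\) on \(Q\), which gives \eqref{eq:factor}. By invariance of domain,
\(\supp f_i\) is a compact subset of the interior of \(F_t(\Omega)\), so extension by zero preserves
Lipschitz and H\"older bounds. For large \(M\), (i) follows from \eqref{eq:path}. Statement (ii)
follows from the chain rule and the inverse function theorem.

For (iii), given \(y\), apply Lemma~\ref{lem:invert} to \(F_t\). If \(y\in F_t(\Omega)\), the
computed value of \(|F_t(\hat x)-y|\) is at most \(C2^{-n}\). Whenever this inequality holds, return
the computed value of \(\chi(\hat x)(F_{t'}-F_t)(\hat x)=f_i(F_t(\hat x))\), which is within
\(O(2^{-n})\) of \(f_i(y)\). Otherwise return \(0\).
\end{proof}

For maps \(G_i,\tilde G_i\) of \(\R^d\), replacing one factor at a time gives
\begin{equation}\label{eq:telescope}
\|G_1\cdots G_M-\tilde G_1\cdots\tilde G_M\|_\infty\le\sum_{i=1}^M\Lip(G_1\cdots G_{i-1})\,\|G_i-\tilde G_i\|_\infty .
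\end{equation}
No Lipschitz bound for the approximants \(\tilde G_i\) is needed.

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
A circuit of size polynomial in \(W+L+b+n\) evaluates \(F\) to accuracy \(O(2^{-n})\). Apply
Lemma~\ref{lem:factor} with \(\delta=\eta\). Conjugate each factor by a homothety so that its
support lies in \(Q\), and apply Proposition~\ref{prop:grid} with \(n-O(1)\) in place of \(n\). For
bounded \(n\), the map \(F_0\) already suffices. Since \(M\) is bounded, \eqref{eq:telescope} and the
subadditivity of \(\dep\) give the result.
\end{proof}

\begin{remark}
The proof uses only a circuit for \(F\). If \(F\) is real-analytic on \(Q\), truncated Taylor series
on finitely many subcubes provide one of size polynomial in \(n\). The error at depth \(L\) is then
at most \(C\exp(-L^c)\) for some \(c>0\). Using instead the bound \(2^{nd/2}\) in
Proposition~\ref{prop:grid}, the same proof gives error \(O(L^{-2/d})\) for every \(F=\id+f\) with
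\(\Lip f\le\theta<1\).
\end{remark}

\subsection{The spline cascade}

A \(C^s\) displacement is determined to accuracy \(2^{-sJ}\) by boundedly many bits for each dyadic
cell of level at most \(J\). We use these bits only to move cells by column lifts. All arithmetic on
them is done by a map that is independent of the target and has small depth.

\begin{proposition}[Small smooth displacements]\label{prop:smooth}
Given \(s>1\) and \(K'\), there are \(\delta,C>0\) with the following property. Let \(f\) be
supported in \(Q\), with \(\|f\|_{C^s(\R^d)}\le K'\) and \(\|f\|_\infty\le\delta\). Then for every
\(J\ge1\) there is a homeomorphism \(G\) with
\[
\|G-(\id+f)\|_\infty\le C2^{-sJ},\qquad\dep G\le C2^{Jd/2}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Quantized refinement.}
Fix an integer \(m>s\). Let \(B\) be the tensor-product cardinal B-spline of order \(m\), supported
in \([0,m]^d\), and put \(B_{j,l}=B(2^j\cdot-l)\). Its refinement mask has entries in
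\(2^{-(m-1)d}\Z\). Let \(0<\delta\le1\) and \(\omega_j=\min\{\delta,2^{-sj}\}\). In this step,
constants do not depend on \(\delta\).

We use two standard facts about splines \cite[\S4]{DP}. The coefficients of a spline
\(\sum_l\gamma_lB_{j,l}\) are bounded by a constant times its uniform norm. Also, the
quasi-interpolant of level \(j\) approximates \(f\) within
\(C\min\{\|f\|_\infty,2^{-sj}\|f\|_{C^s}\}\le C\omega_j\), and involves only B-splines whose
supports meet \(Q\).

Let \(\epsilon_j\) be the largest power of two not exceeding \(\delta2^{-sj}\). Round the
coefficients of the quasi-interpolant toward zero to multiples of \(\epsilon_j\), and call the result
\(p_j\). Put \(p_{-1}=0\). Then \(\|f-p_j\|_\infty\le C\omega_j\). Since \(\epsilon_{j-1}\) is a
multiple of \(\epsilon_j\), the refinement equation gives
\begin{equation}\label{eq:details}
p_j-p_{j-1}=2^{-(m-1)d}\epsilon_j\sum_lz_{j,l}B_{j,l},\qquad
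z_{j,l}\in\Z^d,\quad|z_{j,l}|\le C\omega_j/\epsilon_j .
\end{equation}
All nonzero terms are supported in \([-m,m+1]^d\). Any finite sum of terms of this form, with
distinct indices \((j,l)\) and coefficients obeying the bound in \eqref{eq:details}, has Lipschitz
constant at most
\[
C\sum_{j\ge0}2^j\omega_j\le C\delta^{1-1/s}.
\]
Fix \(\delta\) so that this is at most \(\eta/3\). Since \(\omega_j/\epsilon_j\le2/\delta\), each
\(z_{j,l}\) is then described by boundedly many bits.

\medskip\noindent\emph{Step 2: Local factors and their records.}
Build \(p_J\) level by level, and within a level by residue classes of \(l\) modulo \(m+1\). Then
\(\id+p_J\) is the product of the \(O(J)\) maps
\[
E=(\id+v)^{-1}(\id+v'),
\]
where \(v,v'\) are consecutive partial sums. Fix one such factor, of level \(j\), and put
\(\nu=j+2\). After conjugation by a homothety, the supports of the B-splines in its class are among
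the disjoint cubes
\[
k+\Box_{\varrho_0},\qquad k\in\Lambda_\nu,\qquad\varrho_0=\frac m{2m+2}<\frac12 .
\]

For \(0\le i\le j\), group together the cells \(k+\Box_{1/2}\) whose indices have the same leading
\(i+2\) digits in every coordinate. In the original coordinates, a group is a cube of side
\((m+1)2^{-i}\), so it meets the supports of at most \((2m+2)^d\) B-splines of level \(i\). The
\emph{record} \(a(k)\) lists, in a fixed format and for all \(i\le j\), the integers \(z_{i,l}\) of
the B-splines meeting the group of \(k\). Terms absent from \(v'\) are recorded as zero.

The record is a string of \(\mu=O(j+1)\) bits, which we read as an integer. It contains boundedly
many bits of each level \(i\), and each of these depends on only \(d(i+2)\) digits of \(k\). Let
\(A_t\) be the set of \(k\) for which bit \(t\) of the record is \(1\). Lemma~\ref{lem:cost}(i) gives
\begin{equation}\label{eq:recordcost}
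\sum_{t<\mu}\bigl(\nu+\cost\kappa(A_t)\bigr)\le C\sum_{i\le j}\bigl(\nu+2^{id/2}\bigr)\le C2^{jd/2}.
\end{equation}

\medskip\noindent\emph{Step 3: One map containing all possible actions.}
Let \(k\in\Lambda_\nu\), and let \(a\) be any string of \(\mu\) bits. Read \(a\) as a record at
\(k\), clamping its entries to the range in \eqref{eq:details}. Let \(v'_{k,a}\) be the sum of the
listed terms, and let \(v_{k,a}\) be the same sum without the level-\(j\) term whose support is
\(k+\Box_{\varrho_0}\). By Step~1 and Remark~\ref{rem:cells}(iii), the map
\[
E_{k,a}:=(\id+v_{k,a})^{-1}(\id+v'_{k,a})
\]
is supported in \(k+\Box_{\varrho_0}\) and satisfies \(\Lip(E_{k,a}-\id)\le\eta\). For \(a=a(k)\),
it agrees with \(E\) on that cube.

Let \(U\) act on \(\kappa(k)e_1+ae_2+\Box_{\varrho_0}\) as \(E_{k,a}\) acts on
\(k+\Box_{\varrho_0}\), for all \(k\in\Lambda_\nu\) and \(0\le a<2^\mu\), and be the identity
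elsewhere. Then \(\Lip(U-\id)\le\eta\), and \(U\) is supported in a cube of side \(2^{d\nu+\mu}\).

A circuit of size polynomial in \(n+j\) evaluates \(U\) to accuracy \(\eta2^{-n}\). Indeed, it reads
\(k\) and \(a\) from the nearest integer point, evaluates sums of \(O(j+1)\) B-splines, and inverts
\(\id+v_{k,a}\) on \(k+\Box_{1/2}\) by Lemma~\ref{lem:invert}. Rescale the large cube to \(Q\), and
apply Proposition~\ref{prop:grid} with \(n+d\nu+\mu\) in place of \(n\). We obtain a homeomorphism
\(\tilde U\) with
\[
\|\tilde U-U\|_\infty\le2^{-n},\qquad\dep\tilde U\le C(n+j)^C .
\]
It is supported in the same small cubes as \(U\), with \(\varrho_0\) replaced by
\(\varrho=\varrho_0+2^{-n}\). We take \(n=\lceil(s+1)J\rceil+m\), so that \(\varrho<\frac12\).

\medskip\noindent\emph{Step 4: Selection and summation.}
Apply Proposition~\ref{prop:select} to \(\tilde U\) and the records \(a(k)\), and undo the
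homothety. By \eqref{eq:recordcost}, this gives a homeomorphism \(\tilde E\) with
\[
\|\tilde E-E\|_\infty\le C2^{-n},\qquad\dep\tilde E\le C\bigl(2^{jd/2}+J^C\bigr).
\]
Let \(G\) be the product of the maps \(\tilde E\), in the order of Step~2. There are boundedly many
of each level, so \(\dep G\le C2^{Jd/2}\). The partial products of the exact factors have the form
\(\id+v\) and are \(2\)-Lipschitz. Hence \eqref{eq:telescope} gives
\(\|G-(\id+p_J)\|_\infty\le CJ2^{-n}\le C2^{-sJ}\). Finally, \(\|f-p_J\|_\infty\le C2^{-sJ}\).
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound for \(d\ge2\).}
Let \(F\in\Diff^s_K\). The constant \(K'\) in Lemma~\ref{lem:factor} does not depend on \(\delta\).
We may therefore choose \(\delta\le\frac12\) so small that Proposition~\ref{prop:smooth} applies to
every factor in \eqref{eq:factor}, after conjugation by a homothety. The right side of
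\eqref{eq:factor} is a homeomorphism \(\tilde F\) of \(\R^d\) that extends \(F\) and has bounded
bi-Lipschitz constant. By \eqref{eq:telescope}, for each \(J\ge1\) there is a homeomorphism \(G\)
with
\[
\|G-\tilde F\|_\infty\le C2^{-sJ},\qquad\dep G\le C_12^{Jd/2}.
\]
For \(y=G(x)\), we also have
\[
|G^{-1}(y)-\tilde F^{-1}(y)|\le C|\tilde F(x)-G(x)|\le C2^{-sJ}.
\]
Take the largest \(J\) with \(C_12^{Jd/2}\le L\), and choose \(\Phi\in\Inv_L(d)\) equal to \(G\) on
the compact set \(Q\cup G^{-1}(F(Q))\). Both errors are then \(O(L^{-2s/d})\). If no such
\(J\ge1\) exists, \(L\) is bounded and \(\Phi=F_0\) suffices.

\medskip\noindent\emph{Lower bound for \(d\ge2\).}
We follow the usual argument \cite{Y}. By \cite{GJ}, a family of sets with \(k\) real parameters,
for which membership is decided by \(t\) arithmetic operations and comparisons, has VC dimension
\(O(kt)\). The sets \(\{x:\Phi_1(x)>x_1\}\), where \(\Phi_1\) is the first component of
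\(\Phi\in\Inv_L(d)\), therefore have VC dimension at most \(C_2L^2\).

Let \(R\) be the least integer with \(R^d>C_2L^2\). Fix a smooth function \(\psi\) supported in
\((0,1)^d\) and equal to \(1\) at the center. Since \(K>1\), there is \(c>0\) such that all the maps
\begin{equation}\label{eq:bumps}
\id+cR^{-s}\sum_{k\in\{0,\dots,R-1\}^d}\pm\,\psi(R\,\cdot-k)\,e_1
\end{equation}
belong to \(\Diff^s_K\). If each could be approximated with error below \(cR^{-s}\), the \(R^d\)
cell centers would be shattered. So the worst error is at least \(cR^{-s}\asymp L^{-2s/d}\). The
same argument applies to ordinary ReLU networks of any fixed width.

\medskip\noindent\emph{The case \(d=1\).}
Here \(\Inv_L(1)\) consists of the \(\CPwL\) bijections with at most \(L\) breakpoints.
Interpolation at equally spaced points preserves strict monotonicity and gives the upper bound. For
the lower bound when \(s\le2\), take a map \eqref{eq:bumps} with \(R=L+1\). The network is affine on
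one of its cells, so the error is at least \(\frac c2R^{-s}\). When \(s>2\), take \(F(x)=x+cx^2\).
The network is affine on an interval of length \(1/(L+1)\), so the error is at least
\(\frac c8(L+1)^{-2}\).
\end{proof}

\section{Conclusions and outlook}\label{sec:conclusions}

In two or more variables, a network that is invertible at every layer and has no auxiliary channel
approximates smooth embeddings at the optimal fixed-width rate. On each individual embedding, it is
also within a polynomial of ordinary ReLU networks. The mechanism is the exact realization of
tensor-product refinement: a second coordinate can hold the digits of the first, and a commutator
removes the error that this storage creates on the seams.

Three questions remain open. The first is whether derivatives can be approximated at the
corresponding rate \(L^{-2(s-1)/d}\), which would give convergence of densities for normalizing
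flows. The second is whether the rate persists when all activations have one prescribed slope; our
atoms use adjustable slopes. The third is to determine which overlapping masks admit exact
invertible realizations of polynomial depth. The proof of Proposition~\ref{prop:obstruction} gives
a necessary condition: the Jacobians of the iterates must generate a multiplicative group of
polynomial rank.

\end{document}
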